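# Rare Neurons Limit Chain-of-Thought: Sharp Sample Complexity of Deep Random ReLU MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain-of-thought (CoT) prompt for a multi-layer perceptron (MLP) reveals every hidden activation. Li et al. (2023) showed that a number of such examples linear in the width suffices for Leaky-ReLU networks with full-rank features, and they observed the same scaling on two-layer ReLU networks. We prove that this scaling fails for deeper ReLU networks, for every learner, and we determine what replaces it. We study bias-free networks of fixed depth $L\ge3$ with Gaussian weights and inputs, noiseless prompts, and input and hidden dimensions all comparable to a large $d$. Given $n$ examples, where $C_0d\le n\le d^{2-\gamma}$ for a fixed $\gamma>0$, the optimal squared risk is within constant factors of
$$(d/n)^{1/\rho}\,\big(\log(n/d)\big)^{1/(2\rho)-2}.$$
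Here $\rho$ is an explicit function of depth that equals $1/\pi$ for $L=3$ and tends to one as $L$ grows. Exact prediction with constant probability takes $\Theta(d^{1+\rho}(\log d)^{1/2-\rho})$ examples, and we find the limiting success probability at this scale. Both bounds are attained by filtering followed by least squares. The obstruction comes from neurons that fire on fewer examples than they have incoming weights.

## 1 Introduction

Chain-of-thought prompting (Wei et al., 2022) supplies the intermediate steps of each demonstration. Li et al. (2023) proposed MLPs as a setting in which its benefit can be measured. They construct a transformer that filters the prompt down to the inputs and outputs of one layer, solves a linear regression, and moves to the next layer. If the feature matrices have full column rank, the construction reaches every accuracy with about as many examples as the largest width, whatever the depth.

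The construction inverts the activation, so it needs a Leaky-ReLU with positive slope. The accompanying experiments on nonlinear networks use the ordinary ReLU with one hidden layer, and they show the same linear scaling. Together, these findings suggest that invertibility is only a convenience of the proof. This leads to our question:

<p align="center"><em>How many CoT examples does a random ReLU MLP need when it has more than one hidden layer?</em></p>

A ReLU neuron gives an equation for its weights only when it fires. In the first hidden layer, every neuron fires on half of the inputs. In later layers, the incoming features share a common mean direction, and a neuron that points away from it rarely fires. We show that these neurons determine the sample complexity. For Gaussian networks of fixed depth $L\ge3$, with input and hidden dimensions of order $d$, our contributions are:

- **A tight learning curve:** For $C_0d\le n\le d^{2-\gamma}$, Theorem 1 gives the optimal squared risk up to constant factors. With two hidden layers, it is $(d/n)^{\pi}(\log(n/d))^{\pi/2-2}$. The lower bound covers transformers of any size that generate any number of steps.

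- **A superlinear threshold for exact prediction:** Theorem 2 gives the threshold $d^{1+\rho}(\log d)^{1/2-\rho}$, its leading constant, and the limiting optimal success probability. The exponent starts at $1+1/\pi$ and approaches $2$, the exponent of the parameter count, as depth increases.

- **An optimal filtering rule:** A polynomial-time learner attains both bounds. It filters by layer, filters again by whether a neuron fired, and runs least squares. Its analysis needs no assumption on condition numbers.

Section 2 describes the setting, and Section 3 states the theorems. Section 4 compares them with two-layer networks, leaky activations and prompts without steps. Sections 5 and 6 discuss related work and limitations. The appendix contains the proofs.

## 2 Preliminaries and Setup

*Notation.* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$. The standard Gaussian density is $\varphi$, and $Q(t)=\int_t^\infty\varphi$. Norms are Euclidean or spectral. We fix $L$, $\Lambda\ge1$ and $\gamma\in(0,1)$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these three parameters.

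### 2.1 Random MLPs and Chain-of-thought Prompts

**Definition 1 (Random ReLU MLP).** Let $H=L-1$ and $d_0,\dots,d_H\in[d/\Lambda,d]$. For $\ell\in[H]$, let $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ have i.i.d. $\mathcal N(0,2/d_\ell)$ entries, and let $v\sim\mathcal N(0,I_{d_H})$. An input $x\sim\mathcal N(0,I_{d_0}/d_0)$ generates the chain
$$s^0=x,\qquad s^\ell=(W_\ell s^{\ell-1})_+,\qquad y=v^\top s^H.$$
All weights and inputs are independent.

For $L=2$, this is the experimental distribution of Li et al. (2023), rescaled so that $\mathbb Ey^2=1$. The CoT prompt is $(x_i,s_i^1,\dots,s_i^H,y_i)_{i=1}^n$, and the test example has index $0$. A *predictor* $\hat y$ is any measurable, possibly randomized, function of the prompt and $x_0$. This includes models that answer directly (CoT-I) and models that first generate steps (CoT-I/O). Define
$$R^\star(n)=\inf_{\hat y}\mathbb E(\hat y-y_0)^2,\qquad P^\star(n)=\sup_{\hat y}\mathbb P(\hat y=y_0).$$

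The second quantity captures guarantees that hold at every resolution, such as that of Li et al. Indeed, if predictors $\hat y_j$ satisfy $|\hat y_j-y_0|\le1/j$ for all $j$ on some event, then their limit is exact on that event.

### 2.2 Feature Correlation

The normalized arc-cosine kernel (Cho and Saul, 2009) is
$$\mathcal K(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)\,r}{\pi}.$$
It equals $2\mathbb E[(Z)_+(Z')_+]$ for standard Gaussians $Z,Z'$ of correlation $r$. Set
$$\rho_0=0,\qquad \rho_\ell=\mathcal K(\rho_{\ell-1}),\qquad \rho:=\rho_{L-2}.$$
Thus $\rho$ is the limiting correlation between two independent examples as they enter the last hidden layer. Since $r<\mathcal K(r)<1$ on $[0,1)$, the sequence $\rho_\ell$ increases strictly to one.

### 2.3 Learning by Double Filtering

**Definition 2 (Double filtering).** Let $\beta=1/\log d$. The predictor $\hat y_{\rm DF}$ is computed as follows.

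1. **Filtering.** For each hidden neuron $\nu$, collect the set $A_\nu\subseteq[n]$ of examples on which it is positive. For the output unit, take $A_\nu=[n]$.
2. **Regression.** For each unit $\nu$ in layer $\ell$, regress its observed values on $(s_i^{\ell-1})_{i\in A_\nu}$ by minimum-norm least squares.
3. **Prediction.** Delete each hidden neuron with $|A_\nu|<(1+\beta)d_{\ell-1}$. Run the remaining fitted network on $x_0$, and clip its output to $[-d,d]$.

## 3 Provable Limits of Chain-of-Thought on Deep MLPs

Our first result determines the learning curve between the width and almost the parameter count.

**Theorem 1 (Learning curve).** *Consider Definition 1 with fixed $L\ge3$. There is a constant $C_0$ such that, for all sufficiently large $d$ and all $C_0d\le n\le d^{2-\gamma}$,*
$$R^\star(n)\ \asymp\ \mathbb E(\hat y_{\rm DF}-y_0)^2\ \asymp\ \Big(\frac dn\Big)^{1/\rho}\Big(\log\frac nd\Big)^{\frac1{2\rho}-2}.$$

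**Remark 1.** Take $\gamma=(1-\rho)/2$ and use the monotonicity of $R^\star$. For large $d$ and $1/d\le\epsilon\le c$, the number of examples needed for risk $\epsilon$ is
$$\Theta\big(d\,\epsilon^{-\rho}(\log(1/\epsilon))^{1/2-2\rho}\big).$$
In particular, no fixed multiple of the width gives vanishing risk.

Our second result describes the transition to exact prediction.

**Theorem 2 (Exact prediction).** *Consider Definition 1 with fixed $L\ge3$. Write $k=d_H$ and $D=d_{H-1}$, and set*
$$n^\star=D\,k^{\rho}\,\big(\rho(1-\rho)\big)^{\rho/2}\,(4\pi\rho\log k)^{1/2-\rho}.$$
*If $d\to\infty$ and $n/n^\star\to\tau\in(0,\infty)$, then both $P^\star(n)$ and $\mathbb P(\hat y_{\rm DF}=y_0)$ converge to*
$$\exp\big(-\tau^{-1/\rho}\big).$$

The first few exponents are as follows.

| Depth $L$ | $\rho$ | Risk exponent $1/\rho$ | Sample exponent $1+\rho$ |
|---|---|---|---|
| 3 | $1/\pi$ | $\pi$ | 1.318 |
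| 4 | 0.494 | 2.025 | 1.494 |
| 5 | 0.605 | 1.653 | 1.605 |
| 6 | 0.681 | 1.469 | 1.681 |

The proofs have three main parts.

(i) A neuron in the last hidden layer fires with probability close to $Q(t)$, where $t\sim\mathcal N(0,\rho/(1-\rho))$. Up to logarithms, the chance that it fires on the test input but on fewer than $D$ demonstrations is $(D/n)^{1/\rho}$ (Appendix A).

(ii) Counting firings correctly predicts what regression recovers. This needs an argument, because the examples are selected by the neuron itself and their feature matrices can be rank deficient. We show that the firing patterns compatible with a fixed linear dependence are far apart. A small perturbation of the weights therefore destroys the dependence (Appendix B).

(iii) The examples on which a neuron is silent give inequalities, and these far outnumber the equations. An entropy bound shows that they improve the risk by at most a constant factor (Appendices C and D).

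## 4 Comparative Analysis of Depth, Activation and Prompt Format

**One hidden layer.** Lemma 7 also covers $L=2$. For $3d\le n\le d^{2-\gamma}$, it shows that double filtering deletes nothing and recovers all weights with probability tending to one. This agrees with the linear scaling in the experiments of Li et al. The superlinear behavior begins with the second hidden layer.

**Leaky activations.** Take equal widths $d$, and replace ReLU by $\max(\alpha x,x)$ with $0<\alpha\le1$. If the features of $d$ examples are linearly independent, their next preactivation matrix has a density. The next feature matrix then has a density too, so it is invertible almost surely. By induction, $d$ examples determine every weight. The sample complexity of exact prediction therefore jumps from at most $d$ to $d^{1+\rho+o(1)}$ at $\alpha=0$. Hence the linear sample guarantee of Li et al. cannot be extended to ReLU, even for random weights.

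**Prompts without steps.** Thresholded ReLU networks with $p$ parameters and $L$ layers have VC dimension $O(pL\log p)$ (Bartlett et al., 2019). As $f$ ranges over our architecture, the sets $\{(x,y):|f(x)-y|>0\}$ thus have VC dimension $O(d^2\log d)$. At constant error and confidence, any consistent learner succeeds from a number of examples proportional to the VC dimension (Blumer et al., 1989). So $O(d^2\log d)$ plain input-output pairs give exact prediction with probability $0.99$, if computation is unrestricted.

By Theorem 2, CoT needs more than $n^\star$ examples for the same guarantee. For exact prediction, revealing every activation therefore saves a factor of at most $d^{1-\rho+o(1)}$ in examples. This exponent tends to zero with depth.

## 5 Related Work

The closest work is Li et al. (2023), which adds intermediate steps to the in-context learning framework of Garg et al. (2022). The prompt model and the idea of filtering before regression are theirs. A separate line of work gives distribution-free bounds for learning from CoT supervision (Joshi et al., 2025; Hanneke et al., 2026). Li (2026) obtains the worst-case optimal rate in terms of the Daniely–Shalev-Shwartz dimension of the next-token class. Magen et al. (2026) treat ReLU networks whose activations are all revealed and obtain polynomial sample bounds through uniform convergence. Takanami and Pehlevan (2026) derive high-dimensional phase diagrams for CoT on linear regression. These results do not determine the optimal risk for random deep ReLU networks. To our knowledge, Theorems 1 and 2 are the first matching bounds for that problem.

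It is known that many neurons in deep random ReLU networks are almost always on or almost always off (Balduzzi et al., 2017). Luther and Seung (2019) analyze the underlying growth of preactivation means relative to their fluctuations. The idea that rare features produce power-law learning curves appears in Hutter (2021) and Michaud et al. (2023), where the frequency distribution is an assumption. Here that distribution follows from the architecture. Nguyen et al. (2021) bound the smallest singular values of wide random feature matrices. We instead need rank statements for nearly square submatrices that the network selects.

We use several standard devices. The second-moment argument in Lemma 3 follows Diaconis and Freedman (1984). The decoupling and net argument in Lemma 2 follows Vershynin (2012). Testing a fresh row against a null vector of the other rows goes back to work on random matrix singularity (Komlós, 1967).

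## 6 Conclusion, Limitations, and Discussion

For Gaussian ReLU networks with comparable widths and at least two hidden layers, complete and noiseless demonstrations do not reduce the sample complexity of exact prediction to the width. Rarely firing neurons impose a power-law learning curve and a superlinear threshold. Filtering followed by regression attains both.

Our analysis assumes fixed depth, no biases and exact observations, and the matching risk bounds stop at $n=d^{2-\gamma}$. The lower bounds apply to all transformers. The upper bounds concern an explicit algorithm, and we do not claim that a trained transformer finds it. It remains open how the picture changes when depth grows with width, or when demonstrations may be chosen to trigger rare neurons.

## References

- D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.
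- P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 1984.
- S. Garg, D. Tsipras, P. Liang, and G. Valiant. What can transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.
- S. Hanneke, I. Mehalel, and S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. *COLT*, 2025.
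- J. Komlós. On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.*, 1967.
- Y. Li, K. Sreenivasan, A. Giannou, D. Papailiopoulos, and S. Oymak. Dissecting chain-of-thought: Compositionality through in-context filtering and learning. *NeurIPS*, 2023.
- Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.
- R. Magen, N. Joshi, and G. Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.
- E. Michaud, Z. Liu, U. Girit, and M. Tegmark. The quantization model of neural scaling. *NeurIPS*, 2023.
- Q. Nguyen, M. Mondelli, and G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.
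- K. Takanami and C. Pehlevan. How does chain-of-thought supervision teach models to reason? A theoretical analysis. arXiv:2611.01740, 2026.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. *NeurIPS*, 2022.

# Appendix

## A Geometry of the Hidden Features

### A.1 Conventions

Throughout, $d$ is large and $3d\le n\le d^{2-\gamma}$. Appendices A and B also allow $L=2$. Put
$$\theta=\min\{\gamma,1-\rho\}/10,\qquad m=\lfloor d^{1-\theta}\rfloor.$$
A quantity is *negligible*, written $\mathrm{negl}$, if it decays faster than every power of $d$, uniformly over the objects being fixed. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We take union bounds over polynomially many such events without comment.

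The Gaussian hazard rate $\varphi(t)/Q(t)$ is increasing and lies in $[t,t+1/t]$ for $t>0$. In particular,
$$Q(t+O(d^{-c}))=(1+O(d^{-c/2}))\,Q(t)\qquad\text{for }t\le2\log d.\tag{A.1}$$

### A.2 Regular Layers

Fix $\ell\in\{0,\dots,H\}$ and the weights $W_1,\dots,W_\ell$. Let $z=s^\ell(x)$ for a fresh input, and let $\mathbb P_x,\mathbb E_x$ refer to that input alone. Let $e$ be the unit vector along $\mu=\mathbb E_xz$, or a fixed unit vector if $\mu=0$. Decompose
$$z=ae+u,\qquad u\perp e,$$
so that $\mathbb E_xu=0$. We decompose the sample features $z_i=s_i^\ell=a_ie+u_i$ in the same way. Call $z$ *typical* if
$$|a-\sqrt{\rho_\ell}|\le d^{-1/5}\qquad\text{and}\qquad\big|\|u\|-\sqrt{1-\rho_\ell}\big|\le d^{-1/5}.$$
Call layer $\ell$ *regular* if $\|W_j\|\le3\sqrt{2\Lambda}$ for all $j\le\ell$ and $\mathbb P_x(z\text{ is not typical})\le\exp(-d^{1/10})$.

Under these norm bounds, $z$ is a $C/\sqrt d$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives, for every $1$-Lipschitz $F$ and every real $\lambda$,
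$$\mathbb E_x\exp\big(\lambda(F(z)-\mathbb E_xF(z))\big)\le\exp(C\lambda^2/d).\tag{A.2}$$

**Lemma 1.** *W.o.p., every layer is regular.*

**Proof.** The norm bounds are the standard estimate for Gaussian matrices. Consider two independent inputs whose features $z,z'$ in some layer have norms in $[1/2,2]$. Their inner product in the next layer is an average of at least $d/\Lambda$ independent subexponential variables with mean
$$\|z\|\|z'\|\,\mathcal K\Big(\frac{z^\top z'}{\|z\|\|z'\|}\Big).$$
The same holds with $z'=z$. The function $\mathcal K$ is $1$-Lipschitz and $\mathcal K(1)=1$. Bernstein's inequality and induction therefore give, in layer $\ell$,
$$\|z\|^2=1+O(d^{-1/4}),\qquad z^\top z'=\rho_\ell+O(d^{-1/4}),$$
except with probability $C\exp(-c\sqrt d)$. By Markov's inequality, w.o.p. over the weights, the conditional failure probability is at most $\exp(-d^{1/3})$.

The norm bounds control the moments of $\|z\|$. Hence $\|\mu\|^2=\mathbb E_{x,x'}z^\top z'=\rho_\ell+O(d^{-1/4})$. It follows that $\|\mu\|=\sqrt{\rho_\ell}+O(d^{-1/4})$, because $\rho_\ell>0$ for $\ell\ge1$ and $\mu=0$ for $\ell=0$. By (A.2), $|a-\|\mu\||\le d^{-1/4}$ except with probability $2\exp(-c\sqrt d)$. Finally, $\|u\|^2=\|z\|^2-a^2$. ∎

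**Lemma 2.**

*(a) There is a constant $\delta_0>0$ with the following property. If layer $\ell$ is regular and $E$ is a fixed subspace of dimension at most $\delta_0d$, then $\operatorname{dist}(z,E)^2\ge(1-\rho_\ell)/2$ w.o.p. over $x$.*

*(b) W.o.p., in every layer, $z_0,\dots,z_n$ are typical and have all entries at most $d^{-1/3}$ in absolute value. Moreover, every $J\subseteq\{0,\dots,n\}$ with $|J|\le m$ satisfies*
$$\big\|(u_i^\top u_j)_{i,j\in J}-(1-\rho_\ell)I\big\|\le d^{-\theta/3}.\tag{A.3}$$
*In particular, any $m$ of the $u_i$ are linearly independent, and so are any $m$ of the $z_i$.*

**Proof.** (a) Let $E'$ be the projection of $E$ onto $e^\perp$, and let $\Pi$ be the orthogonal projector onto $E'$. Then $\operatorname{dist}(z,E)^2\ge\|u\|^2-\|\Pi u\|^2$. By (A.2), $\mathbb E_x\|\Pi u\|^2\le C\delta_0$, and $\|\Pi u\|$ concentrates around its mean. Take $\delta_0$ small.

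(b) Typicality follows from Lemma 1. Given a typical feature vector in the previous layer, each entry is the positive part of a centered Gaussian of variance $O(1/d)$. In layer $0$ it is such a Gaussian itself. This gives the entrywise bound.

For (A.3), condition on a regular layer. Fix $J$, a subset $J'\subseteq J$ and a unit vector $\lambda\in\mathbb R^J$. The vectors
$$X=\sum_{i\in J'}\lambda_iu_i,\qquad Y=\sum_{i\in J\setminus J'}\lambda_iu_i$$
are independent and centered, and they are subgaussian with variance proxy $C/d$. A $1/2$-net of the sphere gives $\|X\|\le C$ except with probability $\exp(-d)$. Conditioning on $X$ then gives
$$\mathbb P(|X^\top Y|>d^{-0.4\theta})\le3\exp(-cd^{1-0.8\theta}).$$
Take a union bound over $J$, $J'$ and a $1/4$-net of vectors $\lambda$. There are at most $(18(n+2))^m=\exp(O(d^{1-\theta}\log d))$ choices.

The average of $4X^\top Y$ over $J'$ equals $\sum_{i\ne j}\lambda_i\lambda_ju_i^\top u_j$. So the off-diagonal part of each Gram matrix has norm at most $8d^{-0.4\theta}$. Typicality controls the diagonal. ∎

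### A.3 Firing Rates

A hidden neuron in layer $\ell+1$ has weight vector $\sqrt{2/d_{\ell+1}}\,g$, where $g$ is standard Gaussian. Using the direction $e$ of layer $\ell$, write
$$g=-be+h,\qquad h\perp e,\qquad t=b\sqrt{\frac{\rho_\ell}{1-\rho_\ell}}.$$
We call $t$ the *threshold* of the neuron. Given the earlier layers, $b$ and $h$ are independent standard Gaussians in $\mathbb R$ and $e^\perp$. First-layer neurons have $t=0$.

**Lemma 3.** *Suppose layer $\ell$ is regular. W.o.p. over $g$, simultaneously for all real $\omega$,*
$$\mathbb P_x\big(g^\top z>\omega\sqrt{1-\rho_\ell}\big)=(1+O(d^{-c}))\,Q(t+\omega)+\mathrm{negl}.\tag{A.4}$$
*Also, w.o.p. over $g$ and the inputs, for $\omega\in\{0,\pm d^{-1/4}\}$,*
$$\#\{0\le i\le n:g^\top z_i>\omega\}=(1+O(d^{-c}))\,nQ(t)+O(\sqrt d).\tag{A.5}$$
*Both statements also hold with $(-g,-t)$ in place of $(g,t)$.*

**Proof.** Let $F_h(\omega)=\mathbb P_x(h^\top u>\omega\sqrt{1-\rho_\ell})$.

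**Step 1: Compute two moments.** Fix $|\omega|\le\log d+1$. Two independent features are typical and satisfy $|u^\top u'|\le d^{-1/5}$, except with probability $3\exp(-d^{1/10})$. For such a pair, $(h^\top u,h^\top u')/\sqrt{1-\rho_\ell}$ is Gaussian with covariance $I+O(d^{-1/5})$.

On $[-3\log d,3\log d]^2$, its density is $1+O(d^{-1/6})$ times the standard density. The mass outside this square is $O(\exp(-4\log^2d))$, whereas $Q(\omega)^2\ge\exp(-2\log^2d)$. Therefore
$$\mathbb E_hF_h(\omega)^j=(1+O(d^{-1/6}))\,Q(\omega)^j,\qquad j=1,2.$$
By Chebyshev's inequality, the set $G_\omega=\{h:|F_h(\omega)/Q(\omega)-1|\le d^{-1/13}\}$ has Gaussian measure at least $1/2$.

**Step 2: Boost the probability.** By Gaussian isoperimetry, w.o.p. $h$ is within distance $d^{1/8}$ of some $h'\in G_\omega$. Then (A.2) gives
$$\mathbb P_x\big(|(h-h')^\top u|>d^{-1/4}\sqrt{1-\rho_\ell}\big)\le2\exp(-cd^{1/4}).$$
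Up to this additive error, $F_h(\omega+d^{-1/4})\le F_{h'}(\omega)\le F_h(\omega-d^{-1/4})$. Apply this on a grid of mesh $d^{-1/4}$. Monotonicity and (A.1) give $F_h(\omega)=(1+O(d^{-c}))Q(\omega)$ for all $|\omega|\le\log d$. Monotonicity extends the estimate to all $\omega$, with a negligible additive error.

**Step 3: Restore the mean and count.** W.o.p. $|b|\le\log d$. For typical $z$, we then have $g^\top z=h^\top u-t\sqrt{1-\rho_\ell}+O(d^{-1/6})$. This proves (A.4).

Given $g$, the count in (A.5) is binomial. A binomial variable of mean $M$ deviates from $M$ by $O(d^{-1/8}M+\sqrt d)$ w.o.p., by Bernstein's inequality. This proves (A.5). The last assertion follows from the symmetry of $g$. ∎

For $r\in(0,1)$ and $t\sim\mathcal N(0,r/(1-r))$, define
$$\psi_r(q)=\mathbb E\big[Q(t)\,\mathbb 1\{Q(t)\le q\}\big].$$

**Lemma 4.** *As $q\to0$,*
$$\psi_r(q)\sim\sqrt{r(1-r)}\;q^{1/r}\,\big(4\pi\log(1/q)\big)^{\frac1{2r}-1}.\tag{A.6}$$
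*Let $z$ be a fixed typical feature vector in a layer $\ell\ge1$. Uniformly for $d^{-2}\le q\le Q(2)$, as $d\to\infty$,*
$$\mathbb P_g\big(Q(t)\le q,\ g^\top z>0\big)=(1+o(1))\,\psi_{\rho_\ell}(q),\tag{A.7}$$
$$\mathbb E_g\big[(g^\top z)_+^2\,\mathbb 1\{Q(t)\le q\}\big]\le\frac{C\,\psi_{\rho_\ell}(q)}{\log(1/q)}.\tag{A.8}$$

**Proof.** Put $T=Q^{-1}(q)$. Since $Q(t)\sim\varphi(t)/t$,
$$\psi_r(q)\sim\frac1{2\pi}\sqrt{\frac{1-r}r}\int_T^\infty\frac{\exp(-t^2/(2r))}{t}\,dt\sim\sqrt{r(1-r)}\,\frac{\exp(-T^2/(2r))}{2\pi T^2}.$$
Substituting $\exp(-T^2/2)\sim\sqrt{2\pi}\,Tq$ and $T^2\sim2\log(1/q)$ gives (A.6).

Given $b$, we have $g^\top z=\|u\|(Z-t')$, where $Z$ is standard Gaussian and $t'=ba/\|u\|=t(1+O(d^{-1/5}))$. Thresholds $t>\log d$ contribute negligibly to both left-hand sides, while $\psi_{\rho_\ell}(q)\ge d^{-C}$. For $T\le t\le\log d$, (A.1) gives $Q(t')=(1+o(1))Q(t)$. This proves (A.7).

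The hazard bound gives $Q(t'+\omega)\le\exp(-t'\omega)Q(t')$ for $\omega\ge0$. Hence $\mathbb E(Z-t')_+^2\le2Q(t')/t'^2$, which proves (A.8). ∎

## B Results on Filtering

Call a hidden neuron *rare* if $Q(t)<d^{\gamma/2-1}$, *saturated* if $Q(-t)<d^{\gamma/2-1}$, and *mixed* otherwise. A neuron that is not mixed has $|t|>0.9\sqrt{\log d}$. The thresholds in a layer are independent centered Gaussians of variance at most $1/(1-\rho)$, so this has probability at most $2d^{-4\theta}$. By Chernoff's bound,
$$\text{w.o.p. each layer has at most }m\text{ neurons that are not mixed.}\tag{B.1}$$

We first show that a mixed neuron is very unlikely to satisfy a prescribed linear relation.

**Lemma 5.** *Fix typical features $z_0,\dots,z_n$ of layer $\ell$ that satisfy (A.3). Fix $\lambda\in\mathbb R^{n+1}$ whose support $S$ has $m<|S|\le d$. Fix $b$ with $|b|\le\log d$ such that the neuron $g=-be+h$ is mixed. Then*
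$$\mathcal E=\Big\{h:\sum_i\lambda_i(g^\top z_i)_+=0\Big\}$$
*has negligible Gaussian measure.*

**Proof.**

**Step 1: Compatible firing patterns are far apart.** Let $P(h)=\{i\in S:g^\top z_i>0\}$. If a fixed set $P$ has $\sum_{i\in P}\lambda_iu_i\ne0$, then $\sum_{i\in P}\lambda_ig^\top z_i$ has a continuous distribution. So almost every $h\in\mathcal E$ satisfies
$$\sum_{i\in P(h)}\lambda_iu_i=0.$$
Subtracting two such identities gives a linear relation supported exactly on the symmetric difference of the two patterns. By (A.3), this symmetric difference is empty or has more than $m$ elements.

**Step 2: Take two nearby copies.** Put $\eta=d^{-2\theta}$. With $h_0,h_1,h_2$ independent copies of $h$, define
$$h'=\sqrt{1-\eta^2}\,h_0+\eta h_1,\qquad h''=\sqrt{1-\eta^2}\,h_0+\eta h_2,\qquad \Delta=P(h')\,\triangle\,P(h'').$$
The vectors $h',h''$ have the law of $h$ and are i.i.d. given $h_0$. By Jensen's inequality and Step 1,
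$$\mathbb P(h\in\mathcal E)^2\le\mathbb P(h',h''\in\mathcal E)\le\mathbb P(\Delta=\emptyset)+\mathbb P(|\Delta|>m).$$

**Step 3: Count the sign changes.** Partition $S$ into $O(d/m)$ blocks of size at most $m$, one of which has size exactly $m$. Fix a block $J$, and put $\sigma^2=1-\rho_\ell-d^{-\theta/3}$. By (A.3), for $j=0,1,2$ we may represent
$$(h_j^\top u_i)_{i\in J}=\sigma Z_j+Y_j.$$
Here all six vectors are independent centered Gaussians, the $Z_j$ are standard, and $\operatorname{Cov}(Y_j)\preceq2d^{-\theta/3}I$. W.o.p. every entry of the $Y_j$ is at most $d^{-\theta/7}$ in absolute value. Condition on such values. The events $\{i\in\Delta\}$, for $i\in J$, are now independent.

Given also $Z_{1i}$ and $Z_{2i}$, the event $i\in\Delta$ says that $Z_{0i}$ lies in an interval of length
$$\frac{\eta\,|\sigma(Z_{1i}-Z_{2i})+Y_{1i}-Y_{2i}|}{\sigma\sqrt{1-\eta^2}}.$$
Thus $\mathbb P(i\in\Delta)\le C\eta$. If $Z_{1i}\in[1,2]$ and $Z_{2i}\in[-1,0]$, the interval has length at least $\eta/2$ and lies within $O(d^{-c})$ of $t$. A mixed neuron has $|t|\le\sqrt{2\log d}$, so
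$$\mathbb P(i\in\Delta)\ge c\eta\,\varphi(t)\ge c\eta\,Q(|t|)\ge c\eta\,d^{\gamma/2-1}.$$

In the block of size $m$, the expected number of changes is at least $cd^{\gamma/2-3\theta}\ge cd^{\gamma/5}$. Hence $\Delta\ne\emptyset$ w.o.p. By Chernoff's bound, w.o.p. every block has $O(\eta m)$ changes. Then $|\Delta|=O(d^{1-2\theta})<m$. ∎

The next lemma converts firing counts into rank statements. We write $\mathbf 1_r$ for the $r$-th coordinate vector.

**Lemma 6.** *W.o.p., the following hold for every $\ell\in[H]$ and every unit $\nu$ of layer $\ell+1$.*

*(a) If $|A_\nu|\ge(1+\beta)d_\ell$, then $\mathbf 1_r\in\operatorname{span}\{s_i^\ell:i\in A_\nu\}$ for every neuron $r$ of layer $\ell$ that is not rare.*

*(b) If $\nu$ is hidden and $nQ(t_\nu)\le(1-\beta)d_\ell$, then the vectors $s_i^\ell$, taken over all $i\in\{0,\dots,n\}$ on which $\nu$ fires, are linearly independent.*

**Proof.**

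**Step 1: Expose one neuron.** Fix a neuron $r$ of layer $\ell$. Let $B\subseteq\{0,\dots,n\}$ be a random set that is a function of the inputs and of the weights outside row $r$ of $W_\ell$. We claim that the following holds w.o.p.

> $(\ast)$ If $r$ is mixed and the vectors $(s_i^\ell)_{i\in B}$ are linearly dependent after deleting coordinate $r$, then $\mathbf 1_r\in\operatorname{span}\{s_i^\ell:i\in B\}$.

Choose a minimal dependence $\lambda$ among the shortened vectors. It has at most $d_\ell$ nonzero entries and does not depend on row $r$. We have
$$\sum_i\lambda_is_i^\ell=f\,\mathbf 1_r,\qquad\text{where }f=\sum_i\lambda_is^\ell_{ir}.$$
If $|\operatorname{supp}\lambda|\le m$, then $f\ne0$ by Lemma 2(b) for layer $\ell$. Otherwise, condition on everything except the component $h$ of row $r$. W.o.p. the hypotheses of Lemma 5 hold for the features of layer $\ell-1$, and that lemma gives $f\ne0$ w.o.p. This proves $(\ast)$.

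**Step 2: Decouple the selection of examples.** For a hidden unit $\nu$ with standardized weight vector $g_\nu$, put $\zeta_i=\sum_{r'\ne r}g_{\nu r'}s^\ell_{ir'}$ and define
$$B_r^-=\{i\in[n]:\zeta_i>\tfrac12d^{-1/4}\},\qquad B_r^+=\{0\le i\le n:\zeta_i>-\tfrac12d^{-1/4}\},$$
$$A^-=\{i\in[n]:g_\nu^\top s_i^\ell>d^{-1/4}\},\qquad A^+=\{0\le i\le n:g_\nu^\top s_i^\ell>-d^{-1/4}\}.$$
Let $\bar A$ be the firing set of $\nu$ within $\{0,\dots,n\}$. W.o.p. $|g_{\nu r}s^\ell_{ir}|\le d^{-1/3}\log d$ for all indices, so
$$A^-\subseteq B_r^-\subseteq A_\nu,\qquad \bar A\subseteq B_r^+\subseteq A^+.$$
For the output unit, take $A^-=B_r^-=[n]$. None of the sets $B_r^\pm$ depends on row $r$. So w.o.p. $(\ast)$ holds for all of them.

**Step 3: Prove (a).** The hypothesis and (A.5) give $|A^-|\ge d_\ell$. For the output unit this is immediate. Any $d_\ell$ vectors in $\mathbb R^{d_\ell-1}$ are dependent, so $(\ast)$ proves (a) for mixed $r$.

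Now let $r$ be saturated, and let $X$ be the set of neurons in layer $\ell$ that are not mixed. By (A.5) applied to the negated weight vector, $r$ is silent on only $O(d^{1-\gamma/2})$ examples. It therefore fires on some set $J\subseteq A_\nu$ of size $m$.

Condition on everything except the component $h$ of row $r$. This determines $X$. By (A.3) for layer $\ell-1$, the preactivation vector of $r$ on any fixed set of $m$ examples has a density. By (B.1), the activation vectors of $X\setminus\{r\}$ on that set span at most $m-1$ dimensions. Almost surely, the preactivation vector of $r$ avoids this span for every set of size $m$, including $J$. On $J$ it equals the activation vector of $r$.

Let $w$ be orthogonal to all $s_i^\ell$ with $i\in A_\nu$. By the mixed case, $w$ is supported on $X$. Restricting to $J$ then forces $w_r=0$. Hence $\mathbf 1_r$ lies in the required span.

**Step 4: Prove (b).** Suppose the vectors indexed by $\bar A$ are dependent. Then $(\ast)$ applies to $B_r^+$ for every mixed $r$. All the corresponding vectors $\mathbf 1_r$ lie in $\operatorname{span}\{s_i^\ell:i\in A^+\}$, so (B.1) gives $|A^+|\ge d_\ell-m$. But (A.5) and $\beta=1/\log d$ give
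$$|A^+|\le(1+O(d^{-c}))(1-\beta)d_\ell+O(\sqrt d)<d_\ell-m,$$
a contradiction. ∎

**Lemma 7.** *Let $L\ge2$. W.o.p., double filtering has the following properties.*

1. *Every deleted neuron of layer $\ell$ satisfies $nQ(t)\le(1+2\beta)d_{\ell-1}$. No first-layer neuron is deleted.*
2. *Every weight between two surviving units, including input and output units, is recovered exactly.*

**Proof.** The first property follows from (A.5), since first-layer neurons have $nQ(0)\ge3d/2$. By (A.5) again, a surviving neuron has $Q(t)\ge d/(2\Lambda n)\ge d^{\gamma-1}/(2\Lambda)$, so it is not rare.

The true weights of a unit $\nu$ solve its regression exactly. The error of the fitted weights is therefore orthogonal to all the features indexed by $A_\nu$. In the first layer, these features span the input space almost surely. For a surviving unit in a later layer, Lemma 6(a) shows that the error vanishes on every surviving coordinate. ∎

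## C Results on the Posterior

The next lemma bounds the number of directions that equations and inequalities can jointly determine.

**Lemma 8.** *Let $g$ be a standard Gaussian vector. Fix scalars $\alpha_i$ and vectors $z_i$, and observe $O=((\alpha_i+g^\top z_i)_+)_{i\in[n]}$. Put $p_i=\mathbb P(\alpha_i+g^\top z_i>0)$. The law of $g$ given $O$ is log-concave. Moreover, there is a subspace $E=E(O)$ such that*
$$\mathbb E\dim E\le23\sum_i\sqrt{p_i},\qquad \operatorname{Var}(g^\top z\mid O)\ge\tfrac12\operatorname{dist}(z,E)^2\quad\text{for all }z.$$

**Proof.** For $A\subseteq[n]$, let $V_A=\operatorname{span}\{z_i:i\in A\}$, with orthogonal projector $\Pi_A$. Let $\mathcal A$ be the set of positive observations. Observing $O$ is equivalent to observing $(\mathcal A,\Pi_{\mathcal A}g)$. Given these, the component of $g$ in $V_{\mathcal A}^\perp$ is a standard Gaussian conditioned on the convex set defined by the silent examples. This proves log-concavity.

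Let $G$ be the Gaussian measure of that convex set. For a fixed set $A$, put $G_A=\mathbb P(\mathcal A=A\mid\Pi_Ag)$. On the event $\mathcal A=A$ we have $G=G_A$. Concavity of $x\log(1/x)$ gives
$$\mathbb E\log\frac1G=\sum_A\mathbb E\Big[G_A\log\frac1{G_A}\Big]\le\sum_A\mathbb P(\mathcal A=A)\log\frac1{\mathbb P(\mathcal A=A)}\le2\sum_i\sqrt{p_i}.$$
The last step uses subadditivity of entropy and the bound $2\sqrt p$ on the entropy of a Bernoulli$(p)$ variable.

The conditioned Gaussian has relative entropy $\log(1/G)$ with respect to the standard Gaussian on $V_{\mathcal A}^\perp$. Let $\chi_j$ be the eigenvalues of its covariance. Gaussians maximize entropy for a given covariance, so
$$\log\frac1G\ge\frac12\sum_j(\chi_j-1-\log\chi_j).$$
Every term is nonnegative, and each $\chi_j<1/2$ contributes more than $1/11$ to the right-hand side. Let $E$ be the sum of $V_{\mathcal A}$ and the eigenspaces with eigenvalue below $1/2$. The variance bound holds by construction. Also $\dim E\le|\mathcal A|+11\log(1/G)$ and $\mathbb E|\mathcal A|=\sum_ip_i$, which gives the bound on $\mathbb E\dim E$. ∎

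**Lemma 9.** *Let $\xi>0$, and let $U$ be a log-concave real random variable with $\operatorname{Var}U\ge\xi^2$. Then $\operatorname{Var}((U)_+)\ge\xi^2\,\mathbb P(U\ge\xi)/64$.*

**Proof.** A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász and Vempala, 2007, Lemma 5.5). So $U$ has density at most $1/\xi$, and an independent copy $U'$ satisfies $\mathbb P(|U-U'|>\xi/4\mid U)\ge1/2$. If $U\ge\xi$ and $|U-U'|>\xi/4$, then $|(U)_+-(U')_+|\ge\xi/4$. Now use $\operatorname{Var}((U)_+)=\frac12\mathbb E((U)_+-(U')_+)^2$. ∎

## D Proofs of the Main Theorems

Let $L\ge3$, $k=d_H$ and $D=d_{H-1}$. From now on, $z_i=s_i^{H-1}$ denotes the input to the last hidden layer.

### D.1 Proof of Theorem 1

Take $C_0$ large, and put
$$\mathcal R=(d/n)^{1/\rho}(\log(n/d))^{1/(2\rho)-2}.$$
By (A.6), $\psi_\rho(q)/\log(1/q)\asymp\mathcal R$ whenever $q\asymp d/n$ and $q\le Q(2)$. Since $\mathcal R\ge d^{-C}$, negligible terms can be discarded. We prove the upper bound in Step 1 and the lower bound in Steps 2–4.

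**Step 1: Bound the error from deletion.** Let $\tilde s^\ell$ be the test features of the true network after the deleted neurons are set to zero. By Lemma 7, w.o.p. $\hat y_{\rm DF}$ is the clipped value of $v^\top\tilde s^H$. Clipping cannot increase the error when $|y_0|\le d$, which holds w.o.p.

All the variables in this step have fourth moments bounded by a polynomial in $d$. By Cauchy–Schwarz, exceptional events therefore contribute negligibly. Since $v$ is independent of $\tilde s^H$ and $s_0^H$,
$$\mathbb E(\hat y_{\rm DF}-y_0)^2\le\mathbb E\|\tilde s^H-s_0^H\|^2+\mathrm{negl}.$$

Let $S_\ell$ be the set of neurons in layer $\ell$ with $Q(t)\le2d/n$. The set $S_1$ is empty. By Lemma 7, w.o.p. $S_\ell$ contains every deleted neuron of layer $\ell$. In that case,
$$\|\tilde s^\ell-s_0^\ell\|\le\|W_\ell\|\,\|\tilde s^{\ell-1}-s_0^{\ell-1}\|+\|(s_0^\ell)_{S_\ell}\|.$$
Iterating, and applying Lemma 1 and (A.8), gives
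$$\mathbb E\|\tilde s^H-s_0^H\|^2\le C\sum_{\ell=2}^H\frac{\psi_{\rho_{\ell-1}}(2d/n)}{\log(n/d)}+\mathrm{negl}\le C\mathcal R.$$
The last inequality uses (A.6) and $\rho_{\ell-1}\le\rho$.

**Step 2: Reduce to one neuron.** Reveal $W_1,\dots,W_{H-1}$ and $v$ to the predictor. This can only lower the optimal risk. The remaining observations are the values $(g_j^\top z_i)_+$ for $j\in[k]$ and $i\in[n]$. The rows $g_j$ are thus independent under the posterior, and their posterior does not depend on $v$. Since $y_0=\sqrt{2/k}\sum_jv_j(g_j^\top z_0)_+$, we obtain
$$R^\star(n)\ge2\,\mathbb E\operatorname{Var}\big((g^\top z_0)_+\mid\mathcal D\big).\tag{D.1}$$
Here $g$ is a single row. The data $\mathcal D$ consist of the earlier layers, all the inputs, and $((g^\top z_i)_+)_{i\in[n]}$.

Let $\delta\in(0,1)$ be a constant to be chosen. Set
$$q=\delta d/n,\qquad T=Q^{-1}(q)\ge2,\qquad\sigma=1/T.$$
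Write $g=\sqrt{1-\sigma^2}\,g'+\sigma g''$, with $g',g''$ independent standard Gaussians. Add $g'$ to $\mathcal D$, which preserves (D.1). Let $t$ be the threshold of $g'$.

**Step 3: Bound the entropy of the firing pattern.** Put $p(z)=\mathbb P_{g''}(g^\top z>0)$. We claim that w.o.p.
$$t\ge T\quad\Longrightarrow\quad\sum_{i=1}^n\sqrt{p(z_i)}\le C_1\delta d,\tag{D.2}$$
where $C_1$ does not depend on $\delta$.

Define $\omega(z)=-g'^\top z/\sqrt{1-\rho}$. For typical $z$ with $\omega(z)\ge0$, the Gaussian tail bound gives $\sqrt{p(z)}\le\exp(-cT^2\omega(z)^2)$. The hazard rate is at most $2T$ on $(-\infty,T]$. So if $t\ge T$, then (A.4) gives, for every integer $j\ge0$,
$$\mathbb P_x\Big(\omega(z)<\frac{j+1}T\Big)\le2Q\Big(T-\frac{j+1}T\Big)+\mathrm{negl}\le2q\exp(2j+2)+\mathrm{negl}.$$
Split the range of $\omega$ into $(-\infty,1/T)$ and the intervals $[j/T,(j+1)/T)$ for $j\ge1$. This gives
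$$\mathbb E_x\sqrt{p(z)}\le2q\sum_{j\ge0}\exp(2j+2-cj^2)+\mathrm{negl}\le Cq.$$
Given the earlier layers and $g'$, the terms of the sum in (D.2) are independent and lie in $[0,1]$. Since $nq=\delta d$, Chernoff's bound proves the claim.

**Step 4: Convert uncertainty into risk.** Condition on the earlier layers, the demonstration inputs and $g'$. Apply Lemma 8 to $g''$, with $\alpha_i=\sqrt{1-\sigma^2}\,g'^\top z_i/\sigma$. The resulting subspace $E$ does not depend on the test input.

Put $U=g^\top z_0$ and $\xi=\sigma\sqrt{1-\rho}/2$. If $\operatorname{dist}(z_0,E)^2\ge(1-\rho)/2$, then the law of $U$ given $\mathcal D$ is log-concave with variance at least $\xi^2$. Lemma 9, followed by Lemma 2(a), gives
$$\begin{aligned}
\mathbb E\operatorname{Var}((U)_+\mid\mathcal D)&\ge\frac{\xi^2}{64}\,\mathbb P\big(U\ge\xi,\ \operatorname{dist}(z_0,E)^2\ge(1-\rho)/2\big)\\
&\ge\frac{\xi^2}{64}\,\mathbb P\big(U\ge\xi,\ \dim E\le\delta_0d\big)-\mathrm{negl}.
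\end{aligned}$$

Consider the event that $t\ge T$, that $z_0$ is typical, that $g'^\top z_0>0$, and that the bound in (D.2) holds. This event does not depend on $g''$. By (A.7), its probability is $(1+o(1))\psi_\rho(q)$.

On this event, $g''^\top z_0\ge1/2$ with conditional probability at least $1/4$, and that inequality implies $U\ge\xi$. By Lemma 8 and Markov's inequality, the conditional probability that $\dim E>\delta_0d$ is at most $23C_1\delta/\delta_0$. Choose $\delta$ so that this is at most $1/8$. Then (D.1) gives
$$R^\star(n)\ge c\,\sigma^2\psi_\rho(q)-\mathrm{negl}\ge c\,\mathcal R,$$
because $\sigma^{-2}\asymp\log(1/q)$. Together with Step 1, this proves the theorem. ∎

### D.2 Proof of Theorem 2

Here $n=d^{1+\rho+o(1)}$, so the preceding lemmas apply with $\gamma=(1-\rho)/2$.

**Step 1: Count the underobserved neurons that fire on the test input.** Set $q^-=(1-\beta)D/n$ and $q^+=(1+2\beta)D/n$. In the last hidden layer, define
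$$N^\pm=\#\{j\in[k]:Q(t_j)\le q^\pm,\ g_j^\top z_0>0\}.$$
Condition on the earlier layers and on a typical $z_0$. By (A.7), $N^\pm$ is binomial with $k$ trials and success probability $(1+o(1))\psi_\rho(q^\pm)$. We have $\log(1/q^\pm)\sim\rho\log k$, so (A.6) gives
$$k\,\psi_\rho(q^\pm)\sim k\sqrt{\rho(1-\rho)}\,\Big(\frac Dn\Big)^{1/\rho}(4\pi\rho\log k)^{\frac1{2\rho}-1}=\Big(\frac{n^\star}n\Big)^{1/\rho}.$$
Consequently,
$$\mathbb P(N^\pm=0)\longrightarrow\exp(-\tau^{-1/\rho}).\tag{D.3}$$

**Step 2: Double filtering succeeds when $N^+=0$.** Consider a layer $2\le\ell<H$. By Lemma 4, the expected number of its neurons that satisfy $Q(t)\le2d/n$ and fire on the test input is at most
$$Cd\,\psi_{\rho_{\ell-1}}(2d/n)+\mathrm{negl}=d^{\,1-\rho/\rho_{\ell-1}+o(1)}\longrightarrow0.$$
By Lemma 7, outside an event of probability $o(1)$, the condition $N^+=0$ implies that no deleted neuron fires on the test input. In that case, induction over the layers shows that deletion changes none of the test features. The surviving weights are exact and $|y_0|\le d$ w.o.p. Therefore
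$$\mathbb P(\hat y_{\rm DF}=y_0)\ge\mathbb P(N^+=0)-o(1).\tag{D.4}$$

**Step 3: Every predictor fails when $N^-\ge1$.** Fix a predictor, a neuron $j\in[k]$ and a set $A\subseteq[n]$. Let $V_A=\operatorname{span}\{z_i:i\in A\}$. Condition on all the randomness other than $g_j$, including that of the predictor, and on the projection of $g_j$ onto $V_A$.

On the event $A_j=A$, the prompt is determined by this conditioning, so $\hat y$ takes a fixed value. On the event $g_j^\top z_0>0$, the label $y_0$ equals a fixed value plus $\sqrt{2/k}\,v_j\,g_j^\top z_0$, and $v_j\ne0$ almost surely. If $z_0\notin V_A$, then $g_j^\top z_0$ has a continuous conditional distribution. Hence
$$\mathbb P\big(\hat y=y_0,\ A_j=A,\ g_j^\top z_0>0,\ z_0\notin V_A\big)=0.$$
Sum over the finitely many pairs $(j,A)$. By Lemma 6(b), w.o.p. every neuron $j$ counted by $N^-$ has $z_0\notin V_{A_j}$. The exceptional event does not depend on the predictor, so
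$$P^\star(n)\le\mathbb P(N^-=0)+o(1).\tag{D.5}$$
Combining (D.3), (D.4) and (D.5) proves the theorem. ∎
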